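# A Cube-Root Law for Simulating Worst-Case CVA

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case credit valuation adjustment (CVA) is the largest expected loss at default consistent with given models of market exposure and default. Glasserman and Yang estimate it by solving a linear program on $N$ simulated paths with $d$ dates, and they prove consistency. General results on optimal transport give an error of order $\sqrt{d/N}$ for bounded exposures. We find the exact worst-case order for exposures whose conditional mean-square decline grows at most linearly in time, allowing jumps and assuming third-moment bounds. It is $\min(d,N)^{1/6}/\sqrt N$, so the rate that holds uniformly over time grids is $N^{-1/3}$. A stopped random walk shows that this order cannot be improved for the linear program, or for any procedure that backs its bound with a hedge. No estimator based on the paths can improve it by more than a logarithmic factor. For continuous exposures with bounded drift and volatility, we show that the exact uniform rate of the linear program is $\ln N/\sqrt N$.

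**Keywords:** credit valuation adjustment, wrong-way risk, optimal transport, Monte Carlo, minimax lower bound.

## 1 Introduction

A bank measures its exposure to a counterparty by simulating market scenarios and revaluing its portfolio on a grid of dates. Revaluation is expensive, so the bank needs to know how many scenarios to use. If default is independent of the market, the CVA estimate is a sample mean. Its error is then of order $N^{-1/2}$, however fine the grid.

The question is harder once we allow for wrong-way risk, the tendency of default to coincide with high exposure. Glasserman and Yang [6] bound this risk by maximizing CVA over all joint laws with given marginals. On simulated paths the maximization is a linear program, and its dual variables describe a hedge. They prove that the value of the program converges as $N$ grows with the number of dates $d$ fixed. But each date adds a constraint, and the estimate is biased low, which is the unsafe direction for a bound on risk.

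We determine how far this convergence result can be strengthened. Our main assumption limits the conditional mean-square decline of the exposure over an interval to a multiple of the length of the interval. The multiple may be random, and we require only third moments. With $n=\min(d,N)$, we show that the error of the linear program is at most of order $n^{1/6}/\sqrt N$ for every default distribution. Accuracy $\varepsilon$ is therefore reached with order
$$\min\{d^{1/3}\varepsilon^{-2},\ \varepsilon^{-3}\}$$
paths. The same argument shows that the worst-case CVA is Hölder continuous of order $1/3$ in the credit curve.

We then construct pure-jump martingales for which both exponents are attained. For these models, every rule that builds a hedge from the paths overpays by order $n^{1/6}/\sqrt N$ in the worst case. An arbitrary estimator of the value can gain at most a factor $(\ln n)^{2/3}$; we leave open whether any such gain is possible. Jumps are responsible for the cube root. For continuous exposures with bounded drift and volatility, the uniform rate of the linear program is $\ln N/\sqrt N$, and a second example shows that the logarithm is needed.

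Related worst-case problems are studied by Memartoluie, Saunders, and Wirjanto [12] and by Kenyon and Green [10], who point out that their bound depends on the spacing of the dates. In the theory of Gaussian processes, the quantity we estimate is known as Fernique's functional; see Chu and Raginsky [3].

The closest results on rates come from statistical optimal transport. When one marginal has $d$ atoms and the cost is bounded, the entropy arguments of del Barrio, González-Sanz, and Loubes [4] and Hundrieser, Staudt, and Munk [9] give an error of order $\sqrt{d/N}$. The bounds in [9] become free of $d$ when the costs share a modulus of continuity. For uniformly $\alpha$-Hölder paths with $\alpha<1/2$ they give $N^{-\alpha}$. One could instead use the Wasserstein distance between the empirical and true path laws, but for Itô processes the sharp rate for that distance is only $(\ln N)^{-1/2}$ (He and Yuan [8]).

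Paths with jumps have no common modulus of continuity, and we use the filtration in its place. An exposure that has just reached a new high is unlikely to fall immediately. This lets us replace arbitrary dual variables by ones that are monotone up to a linear term. To our knowledge, neither the resulting rates nor the examples that attain them have appeared before.

Section 2 formulates the problem. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 the results for continuous exposures. Longer proofs are in the appendices.

## 2 Problem Formulation

Fix dates $0=t_0<t_1<\cdots<t_d\le1$. Let $V(t)$ be the discounted portfolio value, and let $X_j=V^+(t_j)$, $j\ge1$, be the exposures. We record default by an index $\tau\in\{0,\dots,d\}$. The value $\tau=0$ means survival, and we set $X_0=0$. Write $p$ for the law of $X$, $q$ for the law of $\tau$, and $X_*=\max_jX_j$. The worst-case CVA is
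$$C(p,q)=\sup\{\mathbb E[X_\tau]:X\sim p,\ \tau\sim q\}.$$

Let $p_N$ and $q_N$ be the empirical laws of two independent samples of size $N$. The estimators of [6] are $C(p_N,q)$ and $C(p_N,q_N)$, and $\widehat C$ denotes either one. We write $pf=\int f\,dp$, $qb=\sum_jq_jb_j$, and $n=\min(d,N)$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

### 2.1 Dual Variables

Let $\mathcal B=\{b\in[0,\infty]^{d+1}:b_0=0\}$. With the convention $0\cdot\infty=0$, define
$$f_b(x)=\max_{0\le j\le d}(x_j-b_j),\qquad J_{p,q}(b)=pf_b+qb.$$
Then $0\le f_b(X)\le X_*$ and $X_\tau\le f_b(X)+b_\tau$. Thus $b$ describes a *hedge* that covers the loss under any dependence. It consists of default protection paying $b_\tau$ and a default-free claim paying $f_b(X)$, and it costs $J_{p,q}(b)$.

If $X_*$ is integrable, Kantorovich duality (Villani [16], Theorem 5.10) shows that an optimal coupling exists and that
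$$C(p,q)=\min_{b\in\mathcal B}J_{p,q}(b).\tag{2.1}$$
To put an optimal dual vector in $\mathcal B$, set it to $\infty$ off the support of $q$, subtract its smallest entry, and lower $b_0$ to zero. The last step leaves $f_b(X)$ unchanged because $X\ge0$.

It will be enough to study the bias.

**Lemma 2.1.** *If $\|X_*\|_2<\infty$, then $\mathbb EC(p_N,q_N)\le\mathbb EC(p_N,q)\le C(p,q)$, and*
$$\mathbb E|\widehat C-C(p,q)|\le C(p,q)-\mathbb E\widehat C+2\|X_*\|_2/\sqrt N.$$

*Proof.* The first claim is Jensen's inequality applied to (2.1). Let $b$ be optimal for $(p,q)$. Under an optimal coupling, $f_b(X)+b_\tau=X_\tau$, so both summands lie in $[0,X_*]$. By (2.1),
$$\widehat C-C(p,q)\le Z:=(p_N-p)f_b+(q_N-q)b,$$
with the last term omitted if $q$ is known. Since $Z$ is centered, $2\mathbb EZ^+=\mathbb E|Z|\le2\|X_*\|_2/\sqrt N$. Now use $|x|=-x+2x^+$. □

### 2.2 Exposure Models

Some assumption linking the dates is necessary. If $X$ is a uniformly chosen coordinate vector and $q$ is uniform, the bias is of order $\min\{1,\sqrt{d/N}\}$.

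We write $p\in\mathcal P$ if $X$ is adapted to a filtration $(\mathcal F_i)$ and there are adapted $\sigma_i\ge0$ such that, with $\sigma_*=\max_i\sigma_i$,
$$\mathbb E\big[((X_i-X_j)^+)^2\,\big|\,\mathcal F_i\big]\le\sigma_i^2(t_j-t_i),\quad i<j,\tag{2.2}$$
$$\mathbb E[X_*^3]\le1,\qquad\mathbb E[\sigma_*^3]\le1.\tag{2.3}$$

The constants in (2.3) only fix units. With horizon $T$, our bounds are multiplied by $\max\{\|X_*\|_3,\sqrt T\|\sigma_*\|_3\}$. Condition (2.2) places no restriction on upward moves. It holds with constant $\sigma_i$ if $V$ is the sum of a bounded drift and a martingale whose predictable variation grows at a bounded rate. Random $\sigma_i$ allow coefficients of linear growth. Both conditions are preserved when dates are deleted.

## 3 Convergence Rate

**Theorem 3.1.** *For any dates, any $p\in\mathcal P$, any $q$, and any $N\ge1$,*
$$\mathbb E|\widehat C-C(p,q)|\le K\,\frac{n^{1/6}}{\sqrt N}.$$
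*There is also a hedge $\hat b$, computed from $p_N$ and $q$, for which $\mathbb EJ_{p,q}(\hat b)-C(p,q)$ satisfies the same bound.*

The proof is in Appendix A. Its main ingredient is the following lemma.

### 3.1 Regularizing the Dual Variables

For $b\in\mathcal B$ and $L>0$, define
$$\beta_i=\min\Big\{2L,\ \min_{j\ge i}(b_j+Lt_j)\Big\},\qquad b^L_i=\beta_i-Lt_i.\tag{3.1}$$
This is a one-sided, truncated form of the Pasch–Hausdorff Lipschitz envelope. We have $b^L\in\mathcal B$ and $b^L\le b$, and $0=\beta_0\le\cdots\le\beta_d\le2L$. The vectors $b$ and $b^L$ can be far apart, but the claims they define are close.

**Lemma 3.1.** *If $p\in\mathcal P$, then $\|f_{b^L}(X)-f_b(X)\|_2\le L^{-1/2}$ for every $b\in\mathcal B$.*

*Proof.* Let $\tilde b_i=\min_{j\ge i}\{b_j+L(t_j-t_i)\}$, and let $j(i)$ attain the minimum. The index $j(i)$ is deterministic. Set
$$F=f_b(X),\qquad G_i=\max_{l\le i}(X_l-\tilde b_l),\qquad D_i=\big(X_i-X_{j(i)}-L(t_{j(i)}-t_i)\big)^+.$$
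Then $G_0=0\le F\le G_d\le X_*$. If $j(i)=i$, then $D_i=0$. Otherwise we use (2.2) and the inequality $(z-y)^+\le(z^+)^2/(4y)$, valid for $y>0$. In both cases,
$$\mathbb E[D_i\mid\mathcal F_i]\le\sigma_i^2/(4L).$$

Whenever $G_i>G_{i-1}$, we have $G_i=X_i-\tilde b_i$, and so
$$F\ge X_{j(i)}-b_{j(i)}\ge G_i-D_i.$$
Integrating over levels, as in the proof of Doob's inequality, gives
$$\tfrac12(G_d-F)^2=\int_0^{G_d}(y-F)^+\,dy\le\sum_{i=1}^d(G_i-G_{i-1})D_i.$$
The increment $G_i-G_{i-1}$ is $\mathcal F_i$-measurable. Conditioning and then applying Hölder's inequality, we get
$$\mathbb E(G_d-F)^2\le\frac{\mathbb E[\sigma_*^2X_*]}{2L}\le\frac1{2L}.$$

Finally, $b_i^L\ge\min(\tilde b_i,L)$, so
$$0\le f_{b^L}(X)-F\le\max\{G_d-F,\ (X_*-L)^+\}.$$
Since $((X_*-L)^+)^2\le X_*^3/(4L)$, the lemma follows. □

The lemma explains the exponent. Accuracy $\varepsilon$ requires $L=\varepsilon^{-2}$. A monotone sequence with range $2L$ is described to within $\varepsilon$ by about $L/\varepsilon=\varepsilon^{-3}$ dates.

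### 3.2 Sensitivity to the Credit Curve

For default laws $q$ and $q'$, let $\Delta_i=\sum_{j\ge i}(q_j-q_j')$, $1\le i\le d$, and set
$$\rho(q,q')=2\max_i\Delta_i^++\sum_i(t_i-t_{i-1})\Delta_i^-.$$

**Proposition 3.1.** *If $p\in\mathcal P$, then $C(p,q)-C(p,q')\le2\rho(q,q')^{1/3}$. In particular:*

*(i) $|C(p,q)-C(p,q')|\le3\max_i|\Delta_i|^{1/3}$.*

*(ii) If $\tau\le\tau'$ have laws $q$ and $q'$, then $C(p,q)-C(p,q')\le2(\mathbb E[t_{\tau'}-t_\tau])^{1/3}$.*

*Proof.* Summation by parts gives
$$(q-q')b^L=\sum_i(\beta_i-\beta_{i-1})\Delta_i-L\sum_i(t_i-t_{i-1})\Delta_i\le L\rho(q,q').$$
By Lemma 3.1 and $b^L\le b$, every $b\in\mathcal B$ therefore satisfies
$$J_{p,q}(b^L)\le J_{p,q'}(b)+L^{-1/2}+L\rho(q,q').\tag{3.2}$$
If $q\ne q'$, take $b$ optimal for $(p,q')$ and $L=\rho^{-2/3}$. For (i), note that $\rho\le3\max_i|\Delta_i|$. In (ii), all $\Delta_i\le0$ and $\rho=\mathbb E[t_{\tau'}-t_\tau]$. □

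By (ii), rounding defaults forward to a grid of mesh $h$ understates the worst-case CVA by at most $2h^{1/3}$.

### 3.3 Adding a Relative Entropy Constraint

Glasserman and Yang [6] also consider the value $C_\eta(p,q)$ obtained by allowing only couplings whose entropy relative to $p\otimes q$ is at most $\eta$.

**Proposition 3.2.** *If $p\in\mathcal P$, then*
$$\mathbb E\sup_{q,\ \eta>0}|C_\eta(p_N,q)-C_\eta(p,q)|\le Kd^{1/6}/\sqrt N.$$

The proof is in Appendix A.4. The constraint is void for $\eta\ge\ln(d+1)$, so the next theorem shows that this order is sharp when $d\le N$.

## 4 Lower Bounds

Take $t_j=j/d$. Let $\mathcal M$ be the set of exposure laws arising from pure-jump martingales $V$ on $[0,1]$ with $V(0)=0$, $V\le1$, and $d\langle V\rangle_t\le dt$. Then $\mathcal M\subset\mathcal P$.

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ such that the following hold whenever $n\ge n_0$.*

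*(i) For some $p\in\mathcal M$ and some $q$,*
$$C(p,q)-\mathbb E\widehat C\ge c\,n^{1/6}/\sqrt N.$$

*(ii) There is a known $q$ such that every hedge $\hat b\in\mathcal B$ computed from $N$ independent paths satisfies*
$$\sup_{p\in\mathcal M}\big\{\mathbb EJ_{p,q}(\hat b)-C(p,q)\big\}\ge c\,n^{1/6}/\sqrt N.$$

*(iii) There is a known $q$ such that every estimator $\widetilde C$ computed from $N$ independent paths satisfies*
$$\sup_{p\in\mathcal M}\mathbb E|\widetilde C-C(p,q)|\ge\frac{c\,n^{1/6}}{\sqrt N(\ln n)^{2/3}}.$$

We describe the example here and complete the proof in Appendix B. We will use one elementary fact several times. If $Z$ is a sum of independent centered variables bounded by 1 in absolute value, and $Z$ has variance $v$, then $\mathbb EZ^4\le v+3v^2$. Hölder's inequality then gives
$$\mathbb E|Z|\ge v/\sqrt{1+3v}.\tag{4.1}$$

### 4.1 A Stopped Random Walk

We want a martingale that, with probability bounded away from zero, attains its maximum in a very narrow spike. A walk with steps of size $1/k$ sets about $k$ records. A record is reversed within time $k^{-3}$ with probability about $1/k$. So one such reversal can be expected, and we stop the walk when it occurs.

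Fix an integer $k\ge2$ with $2k^3\le d$, and set
$$m=k^3,\qquad a=\frac1{5k},\qquad r=\frac1{1024m},\qquad\mathcal R=\{k,\dots,m\}.$$
Use $2m$ consecutive periods of length $\lfloor d/(2m)\rfloor/d$, which lies between $1/(4m)$ and $1/(2m)$. Default will be possible only at the ends of these periods, and we relabel those dates $1,\dots,2m$. Round $j$ consists of periods $2j-1$ and $2j$.

The model has a parameter $u\in[-1,1]^{\mathcal R}$. With probability $1/2$ the path is *idle*, meaning $V\equiv0$. Otherwise it is *active*: it starts at zero and evolves as follows.

1. In the first period of each round, $V$ moves by $+a$ or $-a$, each with probability $1/(2k)$.
2. If this move sets a new strict maximum, the path is *retired* in the second period with probability $1/(8k)$. Let $\pi_j$ be the unconditional probability of retirement in round $j$.
3. A path retired in round $j\in\mathcal R$ is *marked* with probability $4r/\pi_j$. A marked path makes a last move in that second period with probability $(1+u_j)/2$. The last move is $\pm a$ with equal probabilities.
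4. A path stays constant after the round in which it is retired or reaches $4ka$, and after round $m$.

Each move takes place at an independent uniform time within its period. Retirement and marking are revealed only by a last move or at the end of the period.

For step 3 to make sense, we need $\pi_j\ge4r$. Let $Y_j$ be the unstopped walk of step 1, in units of $a$, and let $T_l$ be its hitting time of $l\ge1$. The hitting time theorem (see van der Hofstad and Keane [14]) gives $\mathbb P(T_l=j)=(l/j)\mathbb P(Y_j=l)$. For $j\in\mathcal R$, the variance $v=j/k$ of $Y_j$ lies in $[1,k^2]$. Hence $\mathbb E|Y_j|\ge\sqrt v/2$ by (4.1), while
$$\mathbb E[|Y_j|;|Y_j|>4k]\le v/(4k)\le\sqrt v/4.$$
By symmetry, $\mathbb E[Y_j;1\le Y_j\le4k]\ge\sqrt v/8$. Therefore
$$\pi_j=\frac12\sum_{l=1}^{4k}\frac1{8k}\Big(1-\frac1{8k}\Big)^{l-1}\mathbb P(T_l=j)\ge\frac1{32kj}\cdot\frac{\sqrt{j/k}}8\ge\frac1{256m}=4r.$$

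All moves are symmetric, so $V$ is a martingale, and $V\le(4k+1)a\le1$. Given the past, a period contains a move with probability at most $1/k\le1/2$. The jump intensity is thus at most $8m/k$, and $d\langle V\rangle_t\le(8/25)\,dt$. So the exposure law $p_u$ belongs to $\mathcal M$.

### 4.2 The Worst-Case CVA in the Example

Let $A=\max_jX_{2j}$ be the largest exposure at an even date. Let $S_j$ be the event that the path makes a last move downward in round $j$. These events are disjoint, and $\mathbb P(S_j)=r(1+u_j)$. On $S_j$ there is a spike, $X_{2j-1}=A+a$. Apart from this spike, $X_i\le A$ for all $i$.

To each active path we assign an even date $e$ with $X_e=A$. If the path is retired in round $j$, take $e=2j$. Otherwise take the first even maximizer. The law of $e$ does not depend on $u$. Neither does $\mathbb EA$, because a last move changes $A$ by $\pm a$ with equal probabilities. Define
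$$q_{2j}=\mathbb P(\text{active},\ e=2j),\qquad q_{2j-1}=r\,\mathbf 1\{j\in\mathcal R\},$$
and put the remaining mass on survival.

**Proposition 4.1.** *For every $u$,*
$$C(p_u,q)=\mathbb EA+a\sum_{j\in\mathcal R}\min\{\mathbb P(S_j),r\}.\tag{4.2}$$
*For an empirical law of paths, the same expression with empirical averages is an upper bound.*

*Proof.* Under any coupling, $X_\tau\le A+a\sum_j\mathbf 1\{S_j,\ \tau=2j-1\}$. This gives both upper bounds. For equality, send mass $\min\{\mathbb P(S_j),r\}$ from $S_j$ to date $2j-1$, and send all other active mass to $e$. No date receives more than its default probability, and the idle paths fill what is left. □

The example also shows that both parts of Proposition 3.1 have the best exponent. Take $u=0$, and move the default probability at each odd date to the next even date. The tail probabilities change by at most $r$, and defaults are delayed by at most $1/(2m)$. The worst-case CVA falls by at least $ar|\mathcal R|\ge cm^{-1/3}$.

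## 5 Continuous Exposures

Let $\mathcal P_c$ be the set of exposure laws arising from
$$V(t)=\int_0^t\mu_s\,ds+M_t,$$
where $|\mu|\le1$ and $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle_t\le dt$. The coefficients may depend on the path, and the volatility may vanish.

**Theorem 5.1.** *(i) For any dates, any $p\in\mathcal P_c$, any $q$, and any $N\ge2$,*
$$\mathbb E|\widehat C-C(p,q)|\le K\ln N/\sqrt N.$$

*(ii) For all sufficiently large $N$, with $d=N$ and $t_j=j/N$, there are $p\in\mathcal P_c$ and $q$ for which*
$$C(p,q)-\mathbb E\widehat C\ge c\ln N/\sqrt N.$$

The proof is in Appendix C. The model in (ii) is a Brownian motion that is switched off once it has traced a sharp peak. Moving default a short time $s$ away from the peak then costs at least $\sqrt s$. The exponent $1/2$ is critical for random matching on the line (Caracciolo et al. [2], Goldman and Trevisan [7]), in the sense that every scale contributes equally. The construction shows that a martingale can realize this cost over order $\ln N$ scales, with probability close to one.

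## 6 Concluding Remarks

Under (2.2)–(2.3), refining the time grid increases the worst-case number of paths needed by the linear program like $d^{1/3}$, until that number reaches order $\varepsilon^{-3}$. The corresponding error rate is exactly minimax for hedges. For estimating the value alone, it is minimax up to a factor $(\ln n)^{2/3}$, which we have not removed.

Our lower bounds concern the worst model in each class and procedures that see only independent paths. The examples depend on $d$ and $N$, and they rely on switching the volatility off. A particular model may converge faster.

## A Proofs for Section 3

### A.1 A Uniform Bound

Let $\Xi_N=\sup_{b\in\mathcal B}|(p_N-p)f_b|$.

**Lemma A.1.** *If $p\in\mathcal P$, then $\mathbb E\Xi_N\le Kd^{1/6}/\sqrt N$.*

*Proof.* Let $\mathcal N(\varepsilon)$ be the least number of brackets $[g,g']$ with $\|g'-g\|_{L^2(p)}\le\varepsilon$ that cover the functions $f_b$. These functions have envelope $X_*$, and $\|X_*\|_2\le1$. The bracketing maximal inequality (van der Vaart and Wellner [15], Theorem 2.14.2) gives
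$$\sqrt N\,\mathbb E\Xi_N\le K\int_0^1\sqrt{1+\ln\mathcal N(\varepsilon)}\,d\varepsilon.\tag{A.1}$$

Fix $\varepsilon\in(0,1]$ and $L=\varepsilon^{-2}$. Given $b$, define $b'$ by rounding each finite $b_j+Lt_j$ up to a multiple of $\varepsilon$. Then $b'\in\mathcal B$ and $b\le b'\le b+\varepsilon$. Let $\beta$ be the sequence (3.1) for $b'$, and put $\beta_{d+1}=2L$. Set $\bar b_0=0$ and, for $i\ge1$,
$$\bar b_i=\begin{cases}\beta_i-Lt_i,&\beta_i<\beta_{i+1},\\ \infty,&\text{otherwise.}\end{cases}$$

Because $\beta_i=\min(b'_i+Lt_i,\beta_{i+1})$, every finite $\bar b_i$ equals $b'_i$. Hence $\bar b\ge b'$. Each value of $\beta$ below $2L$ is retained at the last index at which it occurs, so $\bar b$ has the same sequence (3.1) as $b'$. Thus $\bar b^L=(b')^L\le b+\varepsilon$, and
$$f_{\bar b}\le f_b\le f_{\bar b^L}+\varepsilon.$$
By Lemma 3.1, this bracket has size at most $2\varepsilon$.

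The bracket depends only on $\beta$, a nondecreasing sequence with values in a fixed set of $s+1$ points, where $s=\lceil2\varepsilon^{-3}\rceil$. Therefore
$$\ln\mathcal N(2\varepsilon)\le\ln\binom{d+s}{s}\le d\,\phi(s/d),\qquad\phi(z)=(1+z)\ln(1+z)-z\ln z.$$
The function $\phi$ is increasing, so $\ln\mathcal N(\varepsilon)\le d\,\phi(24\varepsilon^{-3}/d)$. Substituting $\varepsilon=d^{-1/3}y$ bounds the integral in (A.1) by
$$1+d^{1/6}\int_0^\infty\sqrt{\phi(24y^{-3})}\,dy.$$
The integrand is $O(\sqrt{\ln(1/y)})$ at zero and $O(y^{-3/2}\sqrt{\ln y})$ at infinity, so the integral is finite. □

### A.2 Proof of Theorem 3.1: The Value

Write $\epsilon_N=n^{1/6}/\sqrt N$. By (2.1), $|C(p_N,q')-C(p,q')|\le\Xi_N$ simultaneously for all $q'$. Condition on $q_N$ and delete the dates it does not charge. At most $n$ dates remain, so Lemma A.1 gives
$$\mathbb EC(p,q_N)-\mathbb EC(p_N,q_N)\le K\epsilon_N.$$
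By Lemma 2.1, it remains to show that
$$C(p,q)\le\mathbb EC(p,q_N)+K\epsilon_N.\tag{A.2}$$

Suppose first that $d\le N$. Draw $N$ independent pairs from an optimal coupling, and let $\hat p$ and $\hat q$ be their empirical marginals. The empirical law of the pairs couples $\hat p$ and $\hat q$, so
$$C(p,q)\le\mathbb EC(\hat p,\hat q)\le\mathbb EC(p,\hat q)+\mathbb E\Xi_N.$$
Since $\hat q$ has the same law as $q_N$, this is (A.2).

Now suppose $d>N$, so that $\epsilon_N=N^{-1/3}$. Let $Q(y)=\min\{i:q_0+\cdots+q_i\ge y\}$, let $U$ be uniform on $[0,1)$, and set
$$\tau=Q(U),\qquad\bar\tau=Q(\lfloor NU\rfloor/N)\le\tau.$$
The law $\bar q$ of $\bar\tau$ has at most $N$ atoms. Its tail probabilities differ from those of $q$ by at most $1/N$, and hence $\mathbb E[t_\tau-t_{\bar\tau}]\le1/N$.

Build $q_N$ and $\bar q_N$ from the same $N$ uniforms. Apply, in turn, Proposition 3.1(i), the case already proved, and Proposition 3.1(ii) with Jensen's inequality:
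$$C(p,q)\le C(p,\bar q)+3\epsilon_N\le\mathbb EC(p,\bar q_N)+K\epsilon_N\le\mathbb EC(p,q_N)+K\epsilon_N.\qquad\square$$

### A.3 Proof of Theorem 3.1: The Hedge

If $d\le N$, let $\hat b$ minimize $J_{p_N,q}$. Its excess cost is at most $2\Xi_N$.

If $d>N$, let $b$ minimize $J_{p_N,\bar q}$, with $b_j=\infty$ at the dates $j\ge1$ that $\bar q$ does not charge. By the first case and Proposition 3.1(i),
$$\mathbb EJ_{p,\bar q}(b)\le C(p,q)+K\epsilon_N.$$
Take $\hat b=b^L$ with $L=N^{2/3}$, and apply (3.2) with $\rho(q,\bar q)\le2/N$. □

### A.4 Proof of Proposition 3.2

Restrict the index $j$ to the support of $q$, and keep the reference measure $p\otimes q$ fixed. The optimal value is a concave function of the prescribed default law and the entropy budget. It is finite near $(q,\eta)$, because product couplings are feasible there. Lagrange multipliers therefore exist. Maximizing the Lagrangian over the conditional law of $\tau$ given $X$ gives
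$$C_\eta(p,q)=\min_{\lambda\ge0,\ b}\{p\,g_{\lambda,b}+qb+\lambda\eta\},\qquad g_{\lambda,b}(x)=\lambda\ln\sum_jq_je^{(x_j-b_j)/\lambda}.$$
Here $b$ ranges over real vectors, and $g_{0,b}(x)=\max_j(x_j-b_j)$. The same formula holds for $p_N$.

With independent standard Gumbel variables $\gamma_j$, centered to have mean zero, the familiar logit identity reads
$$g_{\lambda,b}(x)=\mathbb E\max_j(x_j-b_j+\lambda\ln q_j+\lambda\gamma_j).$$
By the normalization following (2.1), each maximum equals a constant plus $f_{b'}(x)$ for some $b'\in\mathcal B$. Hence $|(p_N-p)g_{\lambda,b}|\le\Xi_N$, and Lemma A.1 applies. □

## B Proof of Theorem 4.1

We use the example of Section 4, in which $|\mathcal R|\ge m/2$. For (i) and (ii), take $k=\lfloor(n/2)^{1/3}\rfloor$, so that $cn\le m\le n/2$.

### B.1 The Linear Program

Take $u=0$, and let $\hat r_j$ be the empirical frequency of $S_j$. By Proposition 4.1,
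$$C(p_0,q)-\mathbb EC(p_N,q)\ge a\sum_{j\in\mathcal R}\mathbb E(r-\hat r_j)^+=\frac a2\sum_{j\in\mathcal R}\mathbb E|\hat r_j-r|.$$
The count $N\hat r_j$ is binomial with variance at least $cN/m$, and $N\ge m$. So (4.1) gives $\mathbb E|\hat r_j-r|\ge c/\sqrt{mN}$. The bias is therefore at least
$$ca\sqrt{m/N}\ge cn^{1/6}/\sqrt N.$$
Lemma 2.1 extends this to $C(p_N,q_N)$, which proves (i).

### B.2 Comparing Mixtures

**Lemma B.1.** *Let $\ell\ge0$ be an integer, and let $0<\delta\le1$ satisfy $\delta^2\le(\ell+1)m/N$. Suppose $u_j=\delta w_j$, where the $w_j\in[-1,1]$ are independent. Replace the law of one $w_j$ by another law on $[-1,1]$ with the same first $\ell$ moments. Then the joint law of the $N$ paths changes by at most $8^{-\ell}/2$ in total variation.*

*Proof.* For each path, record the round, if any, in which it is marked. For each marked path, record $\xi=1$ if it makes a last move and $\xi=-1$ otherwise. Given these records, the law of the paths does not depend on $u$. It therefore suffices to compare the laws of the records.

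The law of the marks does not depend on $u$. Given the marks, the signs from different rounds are independent. If $N_j$ paths are marked in round $j$, their signs have density
$$\mathbb E_{w}\prod_{l=1}^{N_j}(1+\delta w_j\xi_l)=\sum_{I\subset\{1,\dots,N_j\}}\delta^{|I|}\,\mathbb E[w_j^{|I|}]\prod_{l\in I}\xi_l$$
relative to the uniform law. The products of signs are orthonormal, and the moments of the two laws differ by at most 2. So the squared conditional total variation distance is at most $\sum_{i>\ell}\binom{N_j}{i}\delta^{2i}$.

Since $N_j$ is binomial with parameters $N$ and $4r$, we have $\mathbb E\binom{N_j}i\le(4rN)^i/i!$. Also $4rN\delta^2\le(\ell+1)/256$ and $i!\ge(i/4)^i$. By Jensen's inequality, the squared distance is at most $\sum_{i>\ell}64^{-i}\le64^{-\ell}/4$. □

### B.3 Hedges

We use Assouad's method. Let $b\in\mathcal B$ have finite cost. Since $b\ge0$,
$$f_b(X)\ge A-b_e\mathbf 1\{\text{active}\}+\sum_{j\in\mathcal R}\mathbf 1_{S_j}(a-b_{2j-1})^+.$$
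The mean of $b_e\mathbf 1\{\text{active}\}$ is $\sum_jq_{2j}b_{2j}$, which cancels the cost of protection at even dates. Put $z_j=\min(b_{2j-1}/a,1)$. Subtracting (4.2), we get
$$J_{p_u,q}(b)-C(p_u,q)\ge ar\sum_{j\in\mathcal R}\big[u_j^+(1-z_j)+u_j^-z_j\big].$$
This holds trivially if the cost is infinite.

Let $u_j=\delta w_j$, with independent fair signs $w_j$ and $\delta=\sqrt{m/N}$. By Lemma B.1 with $\ell=0$, the laws of the data given $w_j=1$ and given $w_j=-1$ are within $1/2$ in total variation. For any rule $\hat b$, each bracketed term thus has mean at least $\delta/4$. The average excess cost is at least
$$ar\delta|\mathcal R|/4\ge cn^{1/6}/\sqrt N,$$
which proves (ii).

### B.4 Arbitrary Estimators

We use the moment-matching method of Lepski, Nemirovski, and Spokoiny [11], which Niles-Weed and Rigollet [13] applied to transport costs. We need the following consequence of Lemma 1 of Cai and Low [1] and Bernstein's theorem on polynomial approximation of $|w|$. For every even $\ell\ge2$, there are laws $\nu_0$ and $\nu_1$ on $[-1,1]$ with the same first $\ell$ moments and
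$$\int|w|\,d\nu_1-\int|w|\,d\nu_0\ge c/\ell.$$

Now take $k=\lfloor(n'/2)^{1/3}\rfloor$, where $n'=\min(d,N/\ln N)$. Set $\ell=2\lceil\ln m\rceil$ and $\delta^2=m\ln m/N\le1$. Consider the two priors under which $u_j=\delta w_j$ and the $w_j$ are i.i.d. with law $\nu_0$ or $\nu_1$. Changing one coordinate at a time, Lemma B.1 shows that the two laws of the data are within $m8^{-\ell}\le1/4$ in total variation.

By (4.2),
$$C(p_u,q)=\text{const}+\frac{ar\delta}2\sum_{j\in\mathcal R}(w_j-|w_j|).$$
Its means under the two priors differ by some $\Lambda\ge car\delta m/\ln m$. Its standard deviations are at most $ar\delta\sqrt m$. For $n_0$ large, Chebyshev's inequality puts it within $\Lambda/4$ of its mean with probability at least $7/8$ under each prior.

Test between the priors by choosing the mean nearer to $\widetilde C$. The two error probabilities sum to at least $3/4$. So under one of the priors,
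$$\mathbb P\big(|\widetilde C-C(p_u,q)|\ge\Lambda/4\big)\ge1/4.$$
The maximal risk is therefore at least $\Lambda/16\ge cm^{1/6}/\sqrt{N\ln m}$. If $d\le N/\ln N$, this is of order $d^{1/6}/\sqrt{N\ln d}$. Otherwise it is of order $N^{-1/3}(\ln N)^{-2/3}$, and $\ln n\ge c\ln N$. Both cases give (iii). □

## C Proof of Theorem 5.1

### C.1 Upper Bound

Let $\ell=\lceil\log_2N\rceil$, and let $I_l(t)$ be the dyadic interval of length $2^{-l}$ containing $t$. Write $\omega(I)$ for the oscillation of $V$ on $I$, and set
$$z(I)=\frac{\omega(I)}{|I|^{1/2}},\qquad\Omega^2=\max_t\sum_{l=0}^{\ell}z(I_l(t))^2.$$
The first step is to control all scales together.

**Lemma C.1.** *We have $\mathbb E\Omega^2\le K\ell$ and $\|X_*\|_2\le K$.*

*Proof.* Given the past at the left endpoint of $I$, the exponential martingale inequality gives $\mathbb P(z(I)>1+2y)\le2e^{-y^2/2}$. So $\exp(cz(I)^2)$ has conditional mean at most 2, for a suitable $c$. Since $X_*\le z([0,1])$, the second claim follows.

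Fix $t$. Let $A_l$ be the sibling of $I_l(t)$ for $1\le l\le\ell$, and let $A_{\ell+1}=I_\ell(t)$. These intervals are disjoint, and $I_l(t)=\bigcup_{i>l}A_i$. Hence
$$z(I_l(t))\le\sum_{i>l}2^{(l+1-i)/2}z(A_i).$$
Young's convolution inequality gives $\sum_lz(I_l(t))^2\le12\sum_iz(A_i)^2$. Conditioning in chronological order gives $\mathbb E\exp(c\sum_iz(A_i)^2)\le2^{\ell+1}$. Sum over the $2^\ell$ finest intervals and apply Jensen's inequality. □

We now use a dyadic coupling of the kind constructed by Dereich, Scheutzow, and Schottstedt [5]. Identify the index $j$ with the time $t_j$. Draw $N$ independent copies of $(V,\tau)$, with $(X,\tau)$ optimally coupled. Let $\hat q$ be the empirical law of their default times, and let $q_N$ be independent of them.

For a dyadic interval $I$ with $q(I)>0$ and parent $I^-$, put
$$\alpha_I^0=q(I\mid I^-),\qquad\alpha_I=\hat q(I\mid I^-),\qquad\alpha'_I=q_N(I\mid I^-).$$
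An undefined empirical ratio is set equal to $\alpha_I^0$.

Given the samples, choose one of the $N$ pairs $(V,\tau)$ uniformly, and construct $\tau'$ by descending the dyadic tree. Suppose $\tau'$ has followed $\tau$ into $I^-$, and $\tau\in I$. Then $\tau'$ goes to the sibling of $I$ with probability $v(I)=(1-\alpha_I'/\alpha_I)^+$, and otherwise it enters $I$. After separating from $\tau$, or on reaching level $\ell$, it is drawn from $q_N$ conditioned on its current interval.

Given that both times are in $I^-$, the probability that $\tau'$ enters $I$ is
$$\min(\alpha_I,\alpha_I')+(\alpha_I'-\alpha_I)^+=\alpha_I'.$$
So $\tau'$ has law $q_N$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}C(p,q)-\mathbb EC(p_N,q_N)&\le\mathbb E\Big[\omega(I_\ell(\tau))+\sum_{l<\ell}v(I_{l+1}(\tau))\,\omega(I_l(\tau))\Big]\\&\le\|\Omega\|_2\Big(2^{-\ell}+\sum_{l<\ell}2^{-l}\sum_{|I|=2^{-l-1}}\mathbb E[\hat q(I)v(I)^2]\Big)^{1/2},\end{aligned}\tag{C.1}$$
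where terms with $\hat q(I)=0$ are zero. Moreover,
$$\hat q(I)v(I)^2\le4\hat q(I^-)\big(\sqrt{\alpha_I}-\sqrt{\alpha_I'}\big)^2\le8\hat q(I^-)\frac{(\alpha_I-\alpha_I^0)^2+(\alpha_I'-\alpha_I^0)^2}{\alpha_I^0}.$$

If a sample has $B>0$ points in $I^-$, its squared error divided by $\alpha_I^0$ has conditional mean at most $1/B$. For the first sample, $\hat q(I^-)=B/N$. The second sample is independent of $\hat q$ and satisfies $\mathbb E[1/B;B>0]\le2/(Nq(I^-))$. Thus $\mathbb E[\hat q(I)v(I)^2]\le24/N$.

The right side of (C.1) is now at most $\sqrt{K\ell}\sqrt{(1+48\ell)/N}$. Lemma 2.1 completes the proof of (i). □

### C.2 Lower Bound

We write $V(t)=Z(Nt)/\sqrt N$, where $Z$ is a Brownian motion that is switched on and off at stopping times. The dates become the integers $0,\dots,N$.

**The probability of a peak.** For a Brownian motion $W$ and $R=4^\ell$, let
$$\kappa=\mathbb P(W_i\ge\sqrt i\ \text{ for }i=1,\dots,R)^2.$$
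The event inside the probability occurs if $W_1\ge3$ and, for each $0\le l<\ell$, the increment $W_t-W_{4^l}$ stays above $-2^l$ on $[4^l,4^{l+1}]$ and ends above $3\cdot2^l$. By independence and scaling, $\kappa\ge e^{-K(\ell+1)}$. For large $N$ we can therefore choose $\ell\ge c\ln N$ with $R\le N^{1/10}$ and $\kappa\ge N^{-1/20}$.

**The model.** Keep $Z=0$ until an independent time $U$, uniform on $\{0,\dots,\lfloor N/2\rfloor\}$. Then perform a sequence of trials. A trial starts at an integer time at which $Z$ equals its running maximum, and it runs Brownian motion for time $2R$. The trial succeeds if its midpoint $S$ satisfies
$$Z(S)-Z(j)\ge|S-j|^{1/2}\quad\text{for all integers $j$ with }|j-S|\le R.$$
By time reversal and independence, this has probability $\kappa$.

After a success, freeze $Z$. After a failure, let $Z$ run until it regains its running maximum, pause it until the next integer time, and start a new trial. In any case, freeze $Z$ at time $U+\lfloor N/4\rfloor$.

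Let $G$ be the event that a trial has succeeded by then. Put $m=\lceil N^{1/10}\rceil$ and $w=N/(8m)$. The drawdown at the end of a trial has mean at most $\sqrt{2R}$. By the reflection principle, the recovery takes longer than $w$ with probability at most $\sqrt{2R/w}$. For large $N$ we have $m(2R+w+1)\le\lfloor N/4\rfloor$, so
$$\mathbb P(G^c)\le(1-\kappa)^m+m\sqrt{2R/w}\le KN^{-3/10}.$$

Let $\tau$ be the first integer at or after $U$ that maximizes $Z$ over the dates, and let $q$ be its law. Then $C(p,q)=\mathbb EX_*$. The difference $\tau-U$ is independent of $U$ and lies in $[0,N/4]$. Hence $1/N\le q_j\le2/N$ for $N/4\le j\le N/2$. On $G$ we have $\tau=S$, $Z(\tau)\ge\sqrt R$, and
$$Z^+(\tau)-Z^+(j)\ge\min(|\tau-j|,R)^{1/2}\quad\text{for all }j.\tag{C.2}$$

**A dual solution.** For each $s=1,2,4,\dots,R$, place at least $N/(16s)$ nonoverlapping intervals of length $2s$, with integer endpoints, in $[N/4,N/2]$. Let $\Psi_s$ be the set of tent functions of height one on these intervals. Let $\hat q$ be the empirical law of $\tau$ over the $N$ paths, and define
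$$g=\frac1{12}\sum_s\sqrt s\sum_{\psi\in\Psi_s}\operatorname{sign}\big((\hat q-q)\psi\big)\,\psi.$$
Summing two geometric series gives
$$|g_i-g_j|\le\frac1{12}\sum_s\sqrt s\,\min(2,|i-j|/s)\le\min(|i-j|,R)^{1/2}.$$
Together with (C.2), this shows that every path satisfies
$$\max_j\{Z^+(j)-g_j\}\le Z^+(\tau)-g_\tau+\sqrt R\,\mathbf 1_{G^c}.$$
Weak duality, with dual vector $g/\sqrt N$, now gives
$$\sqrt N\big(C(p,q)-\mathbb EC(p_N,q)\big)\ge\frac1{12}\sum_s\sqrt s\sum_{\psi\in\Psi_s}\mathbb E|(\hat q-q)\psi|-\sqrt R\,\mathbb P(G^c).$$

For $\psi\in\Psi_s$, we have $\sum_j\psi(j)=s$ and $\sum_j\psi(j)^2\ge2s/3$. So $N(\hat q-q)\psi$ has variance at least $s/2$ for large $N$, and (4.1) gives $\mathbb E|(\hat q-q)\psi|\ge c\sqrt s/N$. Each of the $2\ell+1$ scales therefore contributes at least a positive constant, while $\sqrt R\,\mathbb P(G^c)\to0$. The bias is at least $c\ln N/\sqrt N$, and Lemma 2.1 extends this to $C(p_N,q_N)$. □
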